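\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\title{\bf Uniqueness regions of affinely parameterized quadratic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steady states of infrastructure networks are described by quadratic equations
with parameters. Dvijotham, Nguyen and Turitsyn proved that such a system has a
solution near a nominal one whenever $2\sqrt{he}+g\le1$, where $e$, $g$ and $h$
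measure its constant, linear and quadratic terms in an arbitrary norm. We
determine the constant $\kappa_\star$ that must replace $2$ for this solution to
be unique. It is the critical value of an explicit recursion on functions of one
variable, and $2.10<\kappa_\star<2.11$. When $\kappa_\star\sqrt{he}+g<1$, the
solution is unique, nonsingular, analytic in the parameters and found by a simple
iteration, in every norm and dimension. With any smaller constant all of these
properties fail for sparse systems in the $\infty$ norm, and computing a
certified solution is PPAD-complete. The same threshold is the optimal constant
for solvability of quadratic equations in real Banach spaces. We also give a
three-bus power network that bifurcates inside its certified region.
\end{abstract}

\section{Introduction}
This paper concerns the solutions whose existence is certified by Dvijotham,
Nguyen and Turitsyn \cite{DNT17}. Given a system $f(x,u)=0$, quadratic in $x$ and
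affine in $u$, they attach three numbers to each $u$: a residual $e$, a change of
Jacobian $g$ and a quadratic gain $h$. Brouwer's theorem then gives a solution
near the nominal one whenever $2\sqrt{he}+g\le1$. We ask \emph{how much of this
region has only one such solution}.

The question matters when the certificate is used to operate a network. The
operator would like the certified state to be the one that the network reaches as
$u$ moves away from its nominal value, and would like to compute that state. An
existence theorem promises neither. It leaves room for several states, and for
jumps between them, inside a region that has been declared safe.

The classical theory of quadratic equations \cite{McF58,Ral61,Arg85} and
Kantorovich's theorem \cite{KA82} do give uniqueness, as well as solvability
regions \cite{PT17}. However, they measure the quadratic term as a bilinear map,
or equivalently by the Lipschitz constant of the Jacobian. The gain $h$ of
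\cite{DNT17} is measured only on the diagonal and can be half as large. The
certified region can therefore be twice as large as the classical one. In terms
of $e,g,h$ alone, Kantorovich's theorem needs the constant $2\sqrt2\approx2.83$
in place of $2$, and a direct contraction argument needs $4/\sqrt3\approx2.31$.
We know of no better constant in the literature, and of no earlier example
showing that $2$ is insufficient.

For the AC power flow equations, the conditions of \cite{BZ16,WBLP16} come from
contraction arguments and include uniqueness. The absence of such a guarantee
from certificates based on Brouwer's theorem is noted in
\cite{NDYT17,CS19,KN26}. Cui and Sun \cite{CS19} obtain uniqueness under a weaker
condition on the injections by complex analysis. Their argument uses the special
form of the power flow map and does not apply to general real quadratic systems.

We answer the question by identifying a constant $\kappa_\star\in(2.10,2.11)$
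with the following properties:
\begin{itemize}
\item[(1)] If $\kappa_\star\sqrt{he}+g<1$, the certified solution is unique and
regular. It is found by an iteration whose rate of convergence does not depend on
the dimension or the norm.
\item[(2)] With any smaller constant, there can be exponentially many certified
solutions, and the nominal solution need not extend to a continuous branch. In
infinite dimensions there may be no solution at all.
\item[(3)] At the same constant, computing a certified solution changes from a
polynomial-time problem to a PPAD-complete one.
\end{itemize}

Section \ref{sec:form} recalls the certificate and states the problem. Section
\ref{sec:main} contains the main results and compares them with earlier work.
Section \ref{sec:num} gives the numerical data that enclose $\kappa_\star$, and
section \ref{sec:conc} lists what remains open. The proofs are in the appendix.

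\section{Background and Mathematical formulation}\label{sec:form}
All normed spaces are real, except in appendix \ref{app:complex}. Linear maps
carry the induced norm. We write $DF$ for the derivative of $F$, $F^{\circ k}$ for
its $k$th iterate, and $\one$ for a vector of ones.

As in \cite{DNT17}, consider
\begin{equation}\label{eq:quad}
f(x,u)=Q(x,x,u)+L(x,u)+K(u)=0,\qquad x\in\R^n,
\end{equation}
where $f$ takes values in $\R^n$, $Q$ is symmetric and bilinear in its first two
arguments, $L$ is linear in $x$, and all terms are affine in $u$. Fix a norm and
a nominal solution $(x^\star,u^\star)$. Let $J_\star(u)=\partial_xf(x^\star,u)$,
and assume that $J_{\star\star}=J_\star(u^\star)$ is invertible. Define the
following convex functions of $u$:
\[
e=\norm{J_{\star\star}^{-1}f(x^\star,u)},\qquad
g=\norm{J_{\star\star}^{-1}J_\star(u)-I},\qquad
h=\max_{\norm{y}\le1}\norm{J_{\star\star}^{-1}Q(y,y,u)}.
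\]

\begin{theorem}[{\cite[lemma 1]{DNT17}}]\label{thm:DNT}
If $r>0$ and $rh+g+e/r\le1$, then \eqref{eq:quad} has a solution with
$\norm{x-x^\star}\le r$.
\end{theorem}

For $\kappa\ge2$ put
\[
\U(\kappa)=\{u:\ \kappa\sqrt{he}+g<1\}.
\]
Thus $\U(2)$ is the solvability region of \cite[theorem 2]{DNT17}, with strict
inequality. For $u\in\U(2)$ we call a solution \emph{certified} if
$2h\norm{x-x^\star}\le1-g$.

\paragraph{Normal form}
A map $T$ between two normed spaces is \emph{$\tau$-admissible} if
\[
T(z)=c+P(z),\qquad \norm{c}\le\tau,\qquad \norm{P(z)}\le\norm{z}^2,
\]
where $P(z)=B(z,z)$ for a symmetric bilinear map $B$. Polarization gives
$\norm{B(z,y)}\le2\norm{z}\norm{y}$, so $\norm{DT(z)}\le4\norm{z}$. For
$0<\tau\le1/4$ let
\[
\rho_\tau=\tfrac12\big(1-\sqrt{1-4\tau}\big)
\]
be the smaller root of $\rho=\tau+\rho^2$. Then $\norm{z}\le\rho_\tau$ implies
$\norm{T(z)}\le\rho_\tau$, and
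\begin{equation}\label{eq:gap}
T(z)=z\quad\Longrightarrow\quad
\norm{z}\le\rho_\tau\ \text{ or }\ \norm{z}\ge1-\rho_\tau .
\end{equation}

Let $u\in\U(2)$. Then $\norm{J_\star(u)^{-1}J_{\star\star}}\le1/(1-g)$, and the
solutions of \eqref{eq:quad} are the fixed points of the chord iteration
\begin{equation}\label{eq:chord}
x_{j+1}=x_j-J_\star(u)^{-1}f(x_j,u),\qquad x_0=x^\star .
\end{equation}
If $h=0$, the system is linear and one step solves it. Otherwise set
$z=h(x-x^\star)/(1-g)$. Since
$f(x^\star+y,u)=f(x^\star,u)+J_\star(u)y+Q(y,y,u)$, the iteration becomes
$z_{j+1}=T(z_j)$, where $T$ is $\tau$-admissible for every
\[
\tau\ \ge\ \tau(u):=\frac{he}{(1-g)^2}.
\]
The condition $u\in\U(\kappa)$ reads $\tau(u)<\kappa^{-2}$, and the certified
solutions are the fixed points with $\norm{z}\le1/2$. By \eqref{eq:gap}, they are
exactly the solutions in the ball of theorem \ref{thm:DNT}, for any $r$ that
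satisfies its hypothesis strictly.

\paragraph{A system with three certified solutions}
For a Euclidean unit vector $\nu\in\R^2$ define
\begin{equation}\label{eq:G}
G_\nu(w)=w_1^2-(\nu_1w_1+\nu_2w_2)^2,\qquad\text{so that}\qquad
-w_2^2\le G_\nu(w)\le w_1^2 .
\end{equation}
Hence, in the $\infty$ norm and with nominal solution $(0,0)$, the system
\begin{equation}\label{eq:ex}
x_1=u+x_1^2-\tfrac1{10}(x_1-3x_2)^2,\qquad
x_2=u+x_2^2-\tfrac1{10}(x_2-3x_1)^2
\end{equation}
has $e=|u|$, $g=0$ and $h=1$. With $x_{1,2}=\xi\pm\eta$ it becomes
\[
\xi=u+\tfrac35(\xi^2-\eta^2),\qquad \eta=\tfrac{18}5\xi\eta .
\]
For $25/108<u<1/4$ there is one certified solution with $\eta=0$, and there are
two more with $\xi=5/18$ and $\eta^2=\frac53(u-\frac{25}{108})$. This leads to
our problem.

\begin{definition}[Problem Statement]\label{def:prob}
Find the smallest $\kappa$ such that, for every dimension, norm and system
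\eqref{eq:quad}, each $u\in\U(\kappa)$ has exactly one certified solution.
\end{definition}

\section{The uniqueness region}\label{sec:main}
We first construct the constant and show that it is sufficient. We then show
that it is necessary, relate it to previous results, and consider computation.

Here is the idea. On the ball of radius $\rho_\tau$, an admissible map can
amplify a perturbation by $4\rho_\tau$, which exceeds $1$ when $\tau>3/16$. The
form $w_1^2-w_2^2$ does this at the point $(\rho_\tau,\rho_\tau)$. But it
vanishes there, so the next step starts from a smaller state and amplifies less.
To account for this trade-off we follow a state $z$ and a perturbation $y$
together, through the function $s\mapsto\norm{sz+y}$. For real $a$ and $b$,
\begin{equation}\label{eq:id}
P(az+y)-P(bz+y)=(a-b)\big[(a+b)P(z)+DT(z)y\big].
\end{equation}
Therefore every $\tau$-admissible $T$ satisfies
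\begin{equation}\label{eq:step}
\norm{sz+y}\le\varphi(s)\ \ \forall s\in\R
\quad\Longrightarrow\quad
\norm{sT(z)+DT(z)y}\le(\B_\tau\varphi)(s)\ \ \forall s\in\R,
\end{equation}
where
\begin{equation}\label{eq:B}
(\B_\tau\varphi)(s)=\tau|s|+\inf_{a+b=s,\ a>b}
\frac{\varphi(a)^2+\varphi(b)^2}{a-b}.
\end{equation}
For $0<\tau\le1/4$ define
\[
\varphi_0(s)=1+\rho_\tau|s|,\qquad \varphi_{k+1}=\B_\tau\varphi_k,\qquad
\Lambda_k(\tau)=\varphi_k(0).
\]
Although \eqref{eq:step} uses only the triangle inequality, nothing is lost by
iterating it.

\begin{lemma}\label{lem:main}
Let $0<\tau\le1/4$ and $k\ge1$.
\begin{itemize}
\item[(i)] If $F$ is a composition of $k$ $\tau$-admissible maps and
$\norm{z}\le\rho_\tau$, then $\norm{DF(z)}\le\Lambda_k(\tau)$.
\item[(ii)] Equality is attained in the $\infty$ norm, by maps whose components
have the form $c+G_\nu(z_i,z_j)$.
\item[(iii)] If $\tau<\tau'\le1/4$, then
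$\Lambda_k(\tau')\ge(1+\tau'-\tau)^k\Lambda_k(\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}Given in appendix \ref{app:main}.\end{proof}

We define
\[
\tau_\star=\sup\{\tau\in(0,\tfrac14]:\ \Lambda_k(\tau)<1\text{ for some }k\},
\qquad \kappa_\star=\tau_\star^{-1/2}.
\]

\begin{theorem}\label{thm:main}
We have $0.225\le\tau_\star\le0.2267$, and hence $2.10<\kappa_\star<2.11$. For
every system \eqref{eq:quad}, every norm and every $u\in\U(\kappa_\star)$:
\begin{itemize}
\item[(a)] There is exactly one certified solution $x(u)$.
\item[(b)] The Jacobian $\partial_xf(x(u),u)$ is invertible, and $x(\cdot)$ is
real analytic on $\U(\kappa_\star)$.
\item[(c)] If $\tau(u)\le\tau<\tau_\star$, the iterates \eqref{eq:chord} satisfy
$\norm{x_j-x(u)}\le C\lambda^j\norm{x^\star-x(u)}$, where $C$ and $\lambda<1$
depend only on $\tau$.
\end{itemize}
\end{theorem}
\begin{proof}Given in appendices \ref{app:main} and \ref{app:num}.\end{proof}

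The theorem has a convenient convex form. Suppose that
\begin{equation}\label{eq:convex}
\tfrac{10}{9}\,rh+g+e/r<1 .
\end{equation}
The inequality of arithmetic and geometric means gives $\tau(u)<9/40=0.225$. So
the ball $\norm{x-x^\star}\le r$ contains exactly one solution, and (b) and (c)
apply to it. Condition \eqref{eq:convex} is convex in $u$, costs no more to check
than theorem \ref{thm:DNT}, and can be used with any upper bound on $h$.

\subsection{Tightness of the constant}
The next result shows that $\kappa_\star$ solves the problem of definition
\ref{def:prob}. In particular, the factor $10/9$ in \eqref{eq:convex} cannot be
lowered to $11/10$, because $\kappa_\star^2/4>11/10$.

\begin{theorem}\label{thm:tight}
Let $2\le\kappa<\kappa_\star$. There is a system $f(x,u)=x-P(x)-u$, with nominal
solution $(0,0)$ and at most three variables in each quadratic form $P_i$, for
which the following hold in the $\infty$ norm:
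\begin{itemize}
\item[(a)] Some $u\in\U(\kappa)$ has at least three certified solutions.
\item[(b)] Some $u\in\U(\kappa)$ has a certified solution with singular Jacobian.
\item[(c)] No continuous function $x(\cdot)$ on $\U(\kappa)$ satisfies $x(0)=0$
and $f(x(u),u)\equiv0$.
\end{itemize}
\end{theorem}
\begin{proof}Given in appendix \ref{app:tight}.\end{proof}

Taking $m$ disjoint copies gives $3^m$ certified solutions without changing $e$,
$g$ or $h$. In infinite dimensions Brouwer's theorem is unavailable, and the
threshold governs existence itself. Write
$\norm{P}=\sup_{\norm{z}\le1}\norm{P(z)}$.

\begin{corollary}\label{cor:banach}
Let $P$ be a continuous homogeneous quadratic map of a real Banach space into
itself. The equation $z=c+P(z)$ has a solution if $\norm{c}\norm{P}<\tau_\star$.
For every $\tau>\tau_\star$ there is such an equation with
$\norm{c}\norm{P}\le\tau$ and no solution in the whole space.
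\end{corollary}
\begin{proof}Given in appendix \ref{app:tight}.\end{proof}

\subsection{Relationship to previous results}\label{sec:prev}
Let $\hat h$ be the maximum of $\norm{J_{\star\star}^{-1}Q(y,y',u)}$ over two
independent unit vectors, so that $h\le\hat h\le2h$. In our notation the
classical condition for uniqueness \cite{Ral61,KA82} is $2\sqrt{\hat he}+g<1$.
Condition \eqref{eq:convex} improves on it whenever $\hat h>\frac{10}9h$, and
admits a residual up to $1.8$ times as large. The contraction argument is the
case $k=1$ of lemma \ref{lem:main}, since $\Lambda_1(\tau)=4\rho_\tau$. Thus the
constant in corollary \ref{cor:banach} moves from $1/8$ or $3/16$ to its optimal
value.

In some settings the constant $2$ already suffices. For a Euclidean norm
$\hat h=h$. The row-sum bound on $h$ in \cite[section III-C]{DNT17} is also a
bound on $\hat h$. Holomorphic maps that send a ball strictly inside itself have
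a unique fixed point \cite{EH70}, and a result of this kind underlies
\cite{CS19}.

Nevertheless, the power flow equations are not exempt once the norm is chosen
freely, as \cite{DNT17} proposes. Join two load buses to a slack bus with
$V_0=1$ by lines of reactance $1$, and to each other by a capacitive line of
reactance $-5/3$. Let each bus draw reactive power $q\ge0$, and take the unloaded
state as nominal. Appendix \ref{app:pf} gives a norm on the real and imaginary
parts of the voltages in which every $q<3/20$ is certified. For $5/36<q<3/20$
there are at least three certified solutions.

Two ingredients of our argument have precedents. Forms of the type \eqref{eq:G}
appear, after a rotation of coordinates, among the extreme quadratic polynomials
on two-dimensional $\ell_1$ \cite{CKK98}. The pattern in which a recursion on
trees locates both a uniqueness threshold and a computational one is familiar
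from the hard-core model \cite{Wei06,Sly10}.

\subsection{Computational issues}
For the $\infty$ norm, \cite{DNT17} proposes to bound $h$ by semidefinite
programming. If $P_i(x)=x^TA_ix$, this bound is
\[
h_{\rm sdp}=\max_i\ \max\{|\mathrm{tr}(A_iX)|:\ X\succeq0,\ X_{jj}\le1\ \forall j\}.
\]
Our examples have $h_{\rm sdp}\le1$, so their certificates are easy to check.
Their solutions, however, are hard to find.

\begin{theorem}\label{thm:comp}
Fix $\tau\in(0,1/4)$. Consider the following problem: given $\epsilon>0$ and
rational $P,u$ with $h_{\rm sdp}\le1$ and $\norm{u}_\infty\le\tau$, find $x$ with
$\norm{x}_\infty\le1/2$ and $\norm{x-P(x)-u}_\infty\le\epsilon$.
\begin{itemize}
\item[(a)] If $\tau<\tau_\star$, it can be solved in time polynomial in the size
of $(P,u)$ and in $\log(1/\epsilon)$.
\item[(b)] If $\tau>\tau_\star$, it is PPAD-complete for some constant
$\epsilon>0$, on the class of systems whose components $u_i+P_i$ have one of the
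two forms \eqref{eq:gates} below.
\end{itemize}
\end{theorem}
\begin{proof}Given in appendix \ref{app:comp}.\end{proof}

The reduction starts from the Pure-Circuit problem \cite{DFHM22}. That problem
has also been used to prove hardness for quadratic variational inequalities
\cite{APY26} and quadratic min-max problems \cite{BCCH26}. The difficulty here is
to simulate it while staying arbitrarily close to $\tau_\star$.

\section{Numerical results}\label{sec:num}
The bounds on $\tau_\star$ come from two piecewise linear functions. All the
entries below can be checked by hand, and appendix \ref{app:num} shows that these
finitely many checks suffice.

For the lower bound take $\tau=0.225$. Let $\overline\varphi$ be the even
function that interpolates the second row of table \ref{tab:up} linearly and has
slope $0.35$ for $s\ge10$. The last row is
$\tau s+(\overline\varphi(a)^2+\overline\varphi(b)^2)/(a-b)$ with $a=s-b$,
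rounded up. It shows that $\B_\tau\overline\varphi\le\overline\varphi$ at every
node.

\begin{table}[ht]\centering
\begin{tabular}{lccccccc}\toprule
$s$&0&1&2&4&6&8&10\\\midrule
$\overline\varphi(s)$&1.02&1.24&1.49&2.01&2.58&3.18&3.81\\
$b$&$-4$&$-3$&$-2.5$&$-2$&$-1$&$-1$&$-0.5$\\
bound&1.0101&1.2397&1.4869&2.0096&2.5790&3.1753&3.8098\\\bottomrule
\end{tabular}
\caption{Data for $\tau_\star\ge0.225$}\label{tab:up}
\end{table}

For the upper bound take $\tau=0.2267$ and
$\underline\varphi(s)=\max_j(p_j|s|+q_j)$, with $p_j,q_j$ from table
\ref{tab:low}. Row $j$ also lists an index $i$, a number $t$, and the following
two quantities, rounded down:
\begin{equation}\label{eq:pq}
p_j'=\tau+p_i^2-\frac{(p_1-tp_i)^2}{1+t^2},\qquad
q_j'=2p_iq_i+\frac{2(p_1-tp_i)(q_1+tq_i)}{1+t^2}.
\end{equation}
In every row $p_j'\ge p_j$ and $q_j'\ge q_j$.

\begin{table}[ht]\centering
\begin{tabular}{ccccccc}\toprule
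$j$&$p_j$&$q_j$&$i$&$t$&$p_j'$&$q_j'$\\\midrule
1&0.2520&1.0000&2&0.07&0.252065&1.000212\\
2&0.2812&0.9043&3&0.22&0.281272&0.904367\\
3&0.2964&0.8165&4&0.30&0.296441&0.816571\\
4&0.3055&0.7470&4&0.40&0.305506&0.747079\\\bottomrule
\end{tabular}
\caption{Data for $\tau_\star\le0.2267$}\label{tab:low}
\end{table}

\section{Conclusions}\label{sec:conc}
The certificate of \cite{DNT17} covers the range $he/(1-g)^2\le1/4$. On the first
$90\%$ of this range it also gives uniqueness, regularity and a convergent
iteration, whatever the norm. On the last $9\%$ all three can fail. The
transition is at the single point $\tau_\star$.

We have characterized $\tau_\star$ exactly but have no closed form for it, and we
have not decided what happens when $\tau(u)=\tau_\star$. The thresholds of
particular norms are also open. For $\ell_p$ the threshold is $1/4$ at $p=2$ and
$\tau_\star$ at $p=\infty$. Finally, our power network has a capacitive line, and
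we do not know whether one with only resistive and inductive lines can bifurcate
inside a certified region.

\section{Appendix}
\subsection{Proof of lemma \ref{lem:main} and theorem \ref{thm:main}(a)--(c)}
\label{app:main}

\begin{proof}[Proof of lemma \ref{lem:main}]
(i) If $\norm{z}\le\rho_\tau$ and $\norm{y}\le1$, then
$\norm{sz+y}\le\varphi_0(s)$. Applying \eqref{eq:step} $k$ times gives
\begin{equation}\label{eq:iter}
\norm{sF(z)+DF(z)y}\le\varphi_k(s)\qquad\forall s\in\R .
\end{equation}
Now take $s=0$.

(ii) A \emph{tree} of depth $0$ is the identity on $\R$. A tree of depth $k+1$ is
a function $c+G_\nu(F_1,F_2)$, where $|c|\le\tau$ and $F_1,F_2$ are trees of
depth $k$ in disjoint sets of variables. By \eqref{eq:G}, a tree of depth $k$ is a
composition of $k$ maps that are $\tau$-admissible in the $\infty$ norm. Say that
the line $s\mapsto ps+q$ is \emph{realized} at depth $k$ if $F(z)=p$ and
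$DF(z)\one=q$ for some tree $F$ of depth $k$ and some $z$ with
$\norm{z}_\infty\le\rho_\tau$. We prove the following by induction.

\begin{quote}
The function $\varphi_k$ is even, convex, positive, at least $\tau|s|$, and
differentiable away from $0$. Each of its supporting lines is realized at depth
$k$.
\end{quote}

The supporting lines of $\varphi_0$ are $ps+1$ with $|p|\le\rho_\tau$, so the
claim holds for $k=0$. Assume it for $\varphi=\varphi_k$. Write
$\varphi_{k+1}(s)=\tau|s|+W(s)$, where
\[
W(s)=\inf_{d>0}\frac{N(s,d)}{d},\qquad
N(s,d)=\varphi\Big(\frac{s+d}2\Big)^2+\varphi\Big(\frac{s-d}2\Big)^2 .
\]
The function $t^2/d$ is jointly convex, and increasing in $t\ge0$, so $N(s,d)/d$
is jointly convex. It is even in $s$ and tends to infinity as $d\to0$ or
$d\to\infty$. Hence the infimum is attained, and $W$ is even, convex and
positive.

Fix $s$ and a minimizing pair $a>b$ in \eqref{eq:B}. At least one of $a,b$ is
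nonzero. Let that one vary with $s$ and hold the other fixed. This gives a local
majorant of $W$ that touches it at $s$ and is differentiable there. Since $W$ is
convex, it is differentiable at $s$.

The convex function $d\mapsto N(s,d)-W(s)d$ attains its minimum at $d=a-b$. Hence
$\varphi$ has supporting lines $\ell_1$ at $a$ and $\ell_2$ at $b$ whose slopes
$p_1,p_2$ satisfy
\[
\varphi(a)p_1-\varphi(b)p_2=W(s).
\]
Multiplying by $a-b$ gives
\[
\ell_1(a)\big(\ell_1(a)-\ell_1(b)\big)-\ell_2(b)\big(\ell_2(a)-\ell_2(b)\big)
=\ell_1(a)^2+\ell_2(b)^2,
\]
that is, $\ell_1(a)\ell_1(b)+\ell_2(a)\ell_2(b)=0$. So, with
$\ell=(\ell_1,\ell_2)$, the vectors $\ell(a)$ and $\ell(b)\ne0$ are orthogonal.
For $\nu=\ell(b)/\norm{\ell(b)}_2$ we obtain
\[
G_\nu(\ell(a))=\varphi(a)^2,\qquad G_\nu(\ell(b))=-\varphi(b)^2 .
\]
Write $G_\nu(\ell(t))=pt^2+qt+q_0$. Subtracting these two equalities and dividing
by $a-b$ shows that $ps+q=W(s)$. The lines $\ell_1,\ell_2$ are realized, so
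$\norm{\ell(t)}_\infty\le\varphi(t)$ by \eqref{eq:iter}. Identity \eqref{eq:id}
for $G_\nu$ then gives $pt+q\le W(t)$ for all $t$. Thus $pt+q$ is the tangent to
$W$ at $s$.

Every supporting line of $\varphi_{k+1}$ at $s$ is therefore $(c+p)t+q$ with
$|c|\le\tau$. If $F_1,F_2$ realize $\ell_1,\ell_2$, then $c+G_\nu(F_1,F_2)$
realizes this line, by the chain rule. This completes the induction.

Since $\varphi_k$ is even and convex, the constant $\Lambda_k(\tau)$ is one of
its supporting lines. So there are a tree $F$ and a point $z$ with
\begin{equation}\label{eq:tree}
\norm{z}_\infty\le\rho_\tau,\qquad F(z)=0,\qquad DF(z)\one=\Lambda_k(\tau).
\end{equation}

(iii) Put $\beta=1+\tau'-\tau$ and take $F,z$ as in \eqref{eq:tree}. At each node
$c+G_\nu$ of the tree, let $w$ be the pair of inputs that it receives at $z$, and
replace $c$ by $c'=\beta c-\beta(\beta-1)G_\nu(w)$. Since
$\norm{w}_\infty\le1/2$,
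\[
|c'|\le\beta\tau+\beta(\beta-1)/4=\tau+(\tau'-\tau)(\tau+\beta/4)\le\tau' .
\]
Also $c'+G_\nu(\beta w)=\beta(c+G_\nu(w))$. So when the new tree $\widetilde F$
is evaluated at $\beta z$, the value and the gradient of each node are multiplied
by $\beta$. Hence
\begin{equation}\label{eq:boost}
\widetilde F(\beta z)=0,\qquad
D\widetilde F(\beta z)\one=\beta^k\Lambda_k(\tau),\qquad
\norm{\beta z}_\infty\le\beta\rho_\tau<\rho_{\tau'} .
\end{equation}
For the last inequality, $\rho_\tau$ is increasing and convex in $\tau$ and
vanishes at $0$, so $\beta\rho_\tau\le\rho_{\beta\tau}<\rho_{\tau'}$. Now apply
(i) to $\widetilde F$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}(a)--(c)]
Suppose that $h>0$, and choose $\tau>0$ with $\tau(u)\le\tau<\tau_\star$. By the
definition of $\tau_\star$ and lemma \ref{lem:main}(iii), $\Lambda_k(\tau)<1$ for
some $k$. Put $\lambda=\Lambda_k(\tau)^{1/k}$ and
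$C=\max_{0\le i<k}\Lambda_i(\tau)\lambda^{-i}$. Splitting an iterate of the
normal form $T$ into blocks of length $k$, we get
\[
\norm{DT^{\circ j}(z)}\le C\lambda^j\qquad\text{for }\norm{z}\le\rho_\tau .
\]
This ball is convex and invariant, so $T^{\circ j}$ is $C\lambda^j$-Lipschitz on
it. By Banach's theorem $T$ has exactly one fixed point $z$ in the ball. Together
with \eqref{eq:gap}, this proves (a) and (c).

At the fixed point $\norm{DT(z)^j}\le C\lambda^j$. Hence
$J_\star(u)^{-1}\partial_xf(x(u),u)=I-DT(z)$ is invertible. When $h=0$, these
conclusions are immediate.

In either case $2h\norm{x(u)-x^\star}<1-g$, and $e,g,h$ are continuous. So the
local analytic branch given by the implicit function theorem consists of
certified solutions. By (a) it coincides with $x(\cdot)$, which proves (b).
\end{proof}

\subsection{Proof of the bounds in theorem \ref{thm:main}}\label{app:num}
\begin{proof}
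Let $\tau=0.225$, so that $\rho_\tau<0.35$. The functions
$\psi_k(s)=0.31\,\varphi_k(s/0.31)$ also satisfy $\psi_{k+1}=\B_\tau\psi_k$, and
$\psi_0(s)\le0.31+0.35|s|\le\overline\varphi(s)$.

Suppose that $\psi_k\le\overline\varphi$. Since $\B_\tau$ is monotone on
nonnegative functions, table \ref{tab:up} gives $\psi_{k+1}\le\overline\varphi$
at the nodes. By convexity of $\psi_{k+1}$, the inequality holds between them.
The slopes of $\psi_{k+1}$ are values of trees, hence at most $\rho_\tau$, so the
inequality also holds for $s\ge10$. By symmetry it holds everywhere.

It follows that $\Lambda_k(0.225)\le1.02/0.31<4$ for all $k$. By lemma
\ref{lem:main}(iii), every $\tau<0.225$ satisfies
$\Lambda_k(\tau)\le4(1.225-\tau)^{-k}$. Hence $\tau_\star\ge0.225$.

Now let $\tau=0.2267$. Then $\rho_\tau>0.3055$, so
$\underline\varphi\le\varphi_0$. Suppose that $\underline\varphi\le\varphi_k$. For
row $j$ of table \ref{tab:low} take
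\[
z=(p_i,-p_1),\qquad y=(q_i,q_1),\qquad
\nu=\frac{(t,1)}{\sqrt{1+t^2}},\qquad T=\tau+G_\nu .
\]
Then $\norm{sz+y}_\infty\le\underline\varphi(s)\le\varphi_k(s)$. By
\eqref{eq:pq}, $T(z)=p_j'$ and $DT(z)y=q_j'$. So for $s\ge0$, \eqref{eq:step}
gives $p_js+q_j\le p_j's+q_j'\le\varphi_{k+1}(s)$. By symmetry
$\underline\varphi\le\varphi_{k+1}$. Thus
$\Lambda_k(0.2267)\ge\underline\varphi(0)=1$ for all $k$, and lemma
\ref{lem:main}(iii) gives $\tau_\star\le0.2267$.
\end{proof}

\subsection{Proof of theorem \ref{thm:tight} and corollary \ref{cor:banach}}
\label{app:tight}
Fix $\tau\in(\tau_\star,1/4)$. A \emph{gate} is a function of one of the forms
\begin{equation}\label{eq:gates}
c+G_\nu(w_1,w_2),\qquad c+w_3(\alpha_1w_1+\alpha_2w_2),
\qquad\text{with } |c|\le\tau,\ \ |\alpha_1|+|\alpha_2|\le1 .
\end{equation}
Its arguments need not be distinct. A gate maps $[-\frac12,\frac12]^3$ into
$[-\frac12,\frac12]$ and is $2$-Lipschitz there in the $\infty$ norm. Its
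quadratic part has $h_{\rm sdp}\le1$. Indeed, a $2\times2$ matrix $X\succeq0$
satisfies $-X_{22}\le X_{11}-\nu^TX\nu\le X_{11}$, and a positive semidefinite
matrix with diagonal at most $1$ has all entries in $[-1,1]$. A \emph{circuit} is
a finite acyclic network of gates with one output gate.

\begin{lemma}\label{lem:univ}
There is $\delta\in(0,\tau]$ such that, for every $m$, every continuous function
$\Phi:[-\frac12,\frac12]^m\to[-\delta,\delta]$ is a uniform limit of functions
computed by circuits with rational coefficients.
\end{lemma}

\begin{proof}
\emph{Step 1: small multiples of polynomials.} Consider the polynomials $R$ such
that $\epsilon R$ is computed by a circuit whenever $|\epsilon|$ is small enough.
Gates of the second kind show that this class contains the constants (take
$\alpha=0$) and the variables (take $w_3\equiv\tau$). They also show that it is
closed under sums (take $w_3\equiv\tau$) and products (take $\alpha_2=0$). So it
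contains every polynomial.

\emph{Step 2: an amplifier.} Choose $\tau_0\in(\tau_\star,\tau)$ and put
$\beta=1+\tau-\tau_0$. Then $\Lambda_k(\tau_0)\ge1$ for all $k$. By
\eqref{eq:boost}, for each $k$ there are a circuit $\widetilde F$ and a point
$\tilde z$ with
\[
\widetilde F(\tilde z)=0,\qquad D\widetilde F(\tilde z)\one\ge\beta^k,\qquad
\norm{\tilde z}_\infty\le\beta\rho_{\tau_0}<\rho_\tau .
\]
The constants $a_0=0$, $a_{j+1}=\tau+a_j^2$ are computed by circuits and increase
to $\rho_\tau$. So we can fix $a=a_j>0$ and $\theta\in(0,1)$, independently of
$k$, with $\tau+(1-\theta)a^2\ge\beta\rho_{\tau_0}$. For every $p$ with
$|p|\le\beta\rho_{\tau_0}$, a suitable gate $c+a(\alpha_1a+\theta t)$ then
computes $p+a\theta t$. Hence a circuit computes the polynomial
\[
A(t)=\widetilde F(\tilde z+a\theta t\one).
\]
It satisfies $A(0)=0$ and $\mu:=A'(0)\ge a\theta\beta^k$. Fix $k$ so large that
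$\mu>1$.

\emph{Step 3: approximation.} We use the linearization theorem of Koenigs and
Poincar\'e \cite[section 8]{Mil06}: if $A$ is a polynomial with $A(0)=0$ and
$A'(0)=\mu$, $|\mu|>1$, there is an entire function $\Psi$ with $\Psi(0)=0$,
$\Psi'(0)=1$ and $A(\Psi(t))=\Psi(\mu t)$. With the local inverse of $\Psi$ at
$0$, this gives
\[
A^{\circ N}(\mu^{-N}t)=\Psi\big(\mu^N\Psi^{-1}(\mu^{-N}t)\big)
\longrightarrow\Psi(t)
\]
uniformly on bounded sets. In particular $\Psi$ is real on $\R$. Choose
$\delta\in(0,\tau]$ so that the local inverse is defined and real on
$[-\delta,\delta]$.

By the Weierstrass theorem, $\Psi^{-1}\circ\Phi$ is a uniform limit of
polynomials $R$, and then $\Psi\circ R\to\Phi$ uniformly. For each $R$ and all
large $N$, step 1 shows that a circuit computes $A^{\circ N}(\mu^{-N}R)$. These
functions tend uniformly to $\Psi\circ R$. Finally, a circuit depends continuously
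on its coefficients, and rational choices of $c$, $\alpha$ and $\nu$ are dense
among the permitted ones.
\end{proof}

Below, $\sat(t)$ denotes the point of $[-\delta,\delta]$ nearest to $t$.

\begin{proof}[Proof of theorem \ref{thm:tight}]
Take $\tau\in(\tau_\star,\kappa^{-2})$. By lemma \ref{lem:univ}, some circuit
computes a function $H(w,t)$ within $\delta/10$ of $\sat(3w+6t)$ on
$[-\frac12,\frac12]^2$.

Introduce one variable for each gate, with the equation stating that it equals
the value of that gate. Use the variable of the output gate as the input $w$. For
the second input use a new variable $x_0$, with equation $x_0=t$. The resulting
system is $x=u(t)+P(x)$, where $u(t)$ lists $t$ and the constants of the gates. It
has $h\le1$, so $\U(\kappa)$ contains the ball $\norm{u}_\infty\le\tau$, and this
ball contains $u(t)$ for $|t|\le\delta$. Its solutions with
$\norm{x}_\infty\le1/2$ are certified. They correspond bijectively to the roots
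$w\in[-\frac12,\frac12]$ of $H(w,t)=w$.

(a) The function $H(w,0)-w$ has signs $+,-,+,-$ at
$w=-\frac12,-\frac\delta2,\frac\delta2,\frac12$. So it has at least three roots.

(b) For $\norm{u}_\infty\le\tau$, the solutions with $\norm{x}_\infty\le1/2$ lie
in the compact ball of radius $\rho_\tau<1/2$, by \eqref{eq:gap}. If all were
nonsingular, the implicit function theorem would make their number finite and
locally constant in $u$, hence constant. That number is one at $u=0$, which
contradicts (a).

(c) By \eqref{eq:gap} and continuity, such a function would satisfy
$\norm{x(u)}_\infty<1/2$ for $\norm{u}_\infty\le\tau$. It would give a continuous
$w:[-\delta,\delta]\to[-\frac12,\frac12]$ with $H(w(t),t)=w(t)$. We show that no
such $w$ exists.

Since $|w|\le1.1\delta$, the function $\sat(3w+6t)$ equals $\pm\delta$ at
$t=\pm\delta$. So $w(-\delta)\le-0.9\delta$ and $w(\delta)\ge0.9\delta$. Hence
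there are $t_1<t_2$ with $w(t_1)=-\delta/2$ and $w(t_2)=\delta/2$. At these two
points $|\sat(3w+6t)|\le0.6\delta$, so $\sat$ acts as the identity and
$|2w+6t|\le\delta/10$. This forces $t_1>0>t_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:banach}]
We may assume $P\ne0$ and rescale so that $\norm{P}=1$. Lemma \ref{lem:main}(i)
and Banach's theorem hold in any Banach space, which gives the first statement.

For the second, we may assume $\tau<1/4$. Take $P$ and $u(t)$ from the preceding
proof. In the space of continuous functions
$z:[0,1]\times[-\delta,\delta]\to(\R^n,\norm{\cdot}_\infty)$ with the supremum
norm, consider
\[
z(\sigma,t)=u(t)+\sigma P(z(\sigma,t)).
\]
The constant term has norm at most $\tau$ and the quadratic term has norm at most
$1$. A solution has $\norm{z(0,t)}_\infty\le\tau$. By \eqref{eq:gap} and
continuity, $\norm{z(\sigma,t)}_\infty<1/2$ everywhere. Then $z(1,\cdot)$ yields
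a function $w$ of the kind just excluded.
\end{proof}

\subsection{Proof of theorem \ref{thm:comp}}\label{app:comp}
\begin{proof}
(a) The map $T=u+P$ preserves the cube $[-\frac12,\frac12]^n$ and is
$2$-Lipschitz on it. By theorem \ref{thm:main}(c), $N=O(\log(1/\epsilon))$ exact
iterations from $0$ come within $\epsilon/6$ of the solution. Round each iterate
toward zero, with error at most $2^{-N}\epsilon/6$. The computed points stay in
the cube, need $O(\log(1/\epsilon))$ bits per entry, and end within $\epsilon/3$
of the solution. The residual is then at most $\epsilon$.

(b) Finding an approximate fixed point of a polynomial-time computable,
$2$-Lipschitz self-map of a cube is in PPAD \cite{EY10}.

For hardness we use the following PPAD-complete problem
\cite[theorem 2.1]{DFHM22}. We are given a set of nodes, each of which is an
output of exactly one constraint. We must assign values in $\{0,1,\bot\}$ to the
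nodes so that all constraints hold. There are two kinds:
\begin{itemize}
\item NOR has two inputs and one output. If both inputs are $0$, the output is
$1$. If some input is $1$, the output is $0$.
\item PURIFY has one input and two outputs. At least one output lies in
$\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Decode a real number as $0$ if it is at most $-\delta/2$, as $1$ if it is at
least $\delta/2$, and as $\bot$ otherwise. Represent the output of NOR, and the
two outputs of PURIFY, by
\[
\sat(-2\max(w,w')),\qquad \sat(4w+\delta),\qquad \sat(4w-\delta).
\]
These functions equal $\pm\delta$, with the correct sign, whenever a constraint
prescribes an output. Moreover, the second equals $\delta$ for $w\ge0$ and the
third equals $-\delta$ for $w\le0$. So the decoded values satisfy all constraints
if every output is within $\delta/2$ of its function of the inputs.

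By lemma \ref{lem:univ}, fix rational circuits that approximate the three
functions within $\delta/4$, and let $d$ bound their depths. These circuits
depend only on $\tau$. Take one copy of the appropriate circuit for each node,
connect the copies as the instance prescribes, and write one equation per gate.
The system has linear size. If $x$ lies in the cube and has residual at most
$\epsilon=2^{-d}\delta/4$, then each output variable is within
$2^d\epsilon=\delta/4$ of the exact value of its circuit on its input variables.
So $x$ decodes to a solution.
\end{proof}

\subsection{The three-bus network}\label{app:pf}
The network of section \ref{sec:prev} has reduced admittance matrix $Y=-\ii M$,
where
\[
M=\frac15\begin{pmatrix}2&3\\3&2\end{pmatrix},\qquad
M^{-1}=\begin{pmatrix}-2&3\\3&-2\end{pmatrix}.
\]
Its power flow equations are $\overline{V_k}\,(Y(V-\one))_k=\ii q$ for $k=1,2$.
Put $y=-\frac53M(V-\one)$ and $u=\frac53q$. The first equation becomes
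$y_1=u+y_1(\frac95\overline{y_2}-\frac65\overline{y_1})$, and the second is
obtained by exchanging indices. Write $y_1=w+v$ and $\overline{y_2}=w-v$. Then
\[
w=u+\Big(\tfrac95w^2-\tfrac65|w|^2\Big)-\Big(\tfrac95v^2+\tfrac65|v|^2\Big),
\qquad v=-\tfrac{12}5\re(\overline wv).
\]
These changes of variables and equations are real affine and invertible, so we may
compute $e,g,h$ from this form. Write $w=\xi+\ii\eta/\sqrt5$ and $t=4|v|$, and
use the norm $|\xi|+|\eta|+t$. Then $e=u$ and $g=0$.

The first bracket has $(\xi,\eta)$-coordinates
$(\frac35(\xi^2-\eta^2),\frac{18}5\xi\eta)$. Its norm is
$(|\xi|+|\eta|)^2-\Delta$, where
\[
\Delta=\tfrac25\big(\max(|\xi|,|\eta|)-2\min(|\xi|,|\eta|)\big)^2 .
\]
The second bracket has modulus at most $3|v|^2$, hence norm at most
$3\sqrt6|v|^2\le t^2/2$. Since $|w|\le|\xi|+|\eta|/2$, the right side of the
equation for $v$ contributes at most $(\frac{12}5|\xi|+\frac65|\eta|)t$. So
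$(|\xi|+|\eta|+t)^2$ exceeds the norm of the quadratic part by at least
\[
\Delta+\tfrac12t^2-\tfrac25td,\qquad d=|\xi|-2|\eta| .
\]
This is nonnegative if $d\le0$. If $d>0$, then $\Delta=\frac25d^2$ and it is
again nonnegative. Hence $h\le1$, and every $q<3/20$ is certified.

On the plane $v=0$, the equations and the norm are those of \eqref{eq:ex}. The
range $25/108<u<1/4$ found there corresponds to $5/36<q<3/20$.

\subsection{Complex equations}\label{app:complex}
Theorem 4 of \cite{DNT17} treats systems on $\Com^n$ whose quadratic term is
$Q(x,\overline x,u)$. Its quantities $e,g,h$ are those of the underlying real
system, so theorem \ref{thm:main} applies without change.

The constant is again optimal. Replace the quadratic parts of the gates
\eqref{eq:gates} by the Hermitian forms
\[
|w_1|^2-|\nu_1w_1+\nu_2w_2|^2,\qquad
\re\big(\overline{w_3}(\alpha_1w_1+\alpha_2w_2)\big).
\]
They are real-valued and bounded in modulus by $\norm{w}_\infty^2$. So $h\le1$,
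and for real $u$ the complex system has exactly the same solutions as the real
one.

\end{document}
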